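\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,bm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Ric}{\mathcal{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{{\bm I}}

\title{\LARGE\bf Conditions for generically bounded parsimonious sets in\\
polytopic time-inhomogeneous Markov jump linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the transition matrix of a Markov jump linear system varies in a
polytope with $V$ vertices, its coupled Riccati recursion branches into $V^T$
solutions over a horizon $T$. Removing the dominated solutions leaves the
parsimonious set. We ask whether the size of this set is bounded in $T$,
without any pruning tolerance. We assume positive transition probabilities,
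positive definite weights and mean square stabilizability. Among the systems
that can be deformed into an uncontrolled one while keeping a mixing property,
we prove boundedness for an open, full-measure set of state matrices and
weights. This class contains almost every system if the state is scalar, if
two modes are unactuated, or if three modes share their input data and
transition probabilities. With at least three modes, it also contains a
neighbourhood of almost every nominal system once the polytope is small
enough. On the same generic set, the worst vertex sequences are eventually
periodic and the limiting cost is a maximum of finitely many quadratic forms.
Examples show that neither genericity nor positivity can simply be dropped,
and that the period can exceed one.
\end{abstract}

\section{INTRODUCTION}
The linear quadratic regulator of a Markov jump linear system (MJLS) with a
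known transition probability matrix (TPM) comes from one set of coupled
difference Riccati equations (CDREs) \cite{costa}. In the polytopic
time-inhomogeneous (PTI) model, the TPM moves arbitrarily in a polytope.
Stability under such variations is characterized in \cite{lutz,stab}.
For regulation, Zacchia Lun, Abate and D'Innocenzo \cite{source}, building on
\cite{finite}, propagate one solution of the CDREs for each sequence of
vertices and delete those that are dominated in the semidefinite order. They
call the remainder the parsimonious set. In their example at most $16$
solutions are needed for horizons up to $1000$, and they attribute the size of
the set to the convergence rate of the closed loop. Whether such boundedness
is the rule or an accident does not seem to have been studied.

Related bounds either allow an error or need special structure. Pruning with a
tolerance is analysed in \cite{lincoln,zhang}, with bounds that deteriorate as
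the tolerance vanishes. For partially observed Markov decision processes,
Sondik \cite{sondik} obtains finitely many linear pieces by assuming that the
policy is finitely transient. Wu and He \cite{wu} bound the number of extreme
reachable points polynomially in the horizon for certain families of switched
linear systems.

We prove that exact pruning generically leaves a number of solutions that is
\emph{independent of the horizon}. The result holds for positive TPMs and
positive definite weights, on the class of stabilizable systems that are
connected to an uncontrolled system through mixing systems
(Theorem~\ref{th:main}). Theorem~\ref{th:classes} gives structural conditions
under which this class has full measure. They cover the worst-case evaluation
of a given linear controller in any dimension. The mechanism is mixing, not
speed of convergence: an arbitrarily fast closed loop can retain all $V^T$
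solutions.

The closest ideas come from dynamical systems. Almost every map in suitable
families of piecewise contractions is asymptotically periodic
\cite{npr,gaivao}. Those proofs combine a subexponential count of itineraries
with a measure estimate for each itinerary, and our last step follows that
pattern. Here, however, the switching rule is the solution of an optimization
problem, and no subexponential count is available in advance. We obtain one by
showing that positive entropy forces more near ties than a set of parameters
of positive measure can support. Generic periodicity is also known in ergodic
optimization \cite{contreras}, where the perturbations range over an
infinite-dimensional function space. Our comparison of Riccati solutions uses
Birkhoff's contraction principle \cite{birkhoff} and the analyticity that it
implies, as observed by Ruelle \cite{ruelle}.

Section~\ref{sec:problem} formulates the question, and
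Section~\ref{sec:mixing} introduces mixing. The main results are in
Section~\ref{sec:main}. Section~\ref{sec:examples} contains three examples,
and Section~\ref{sec:end} says what remains open.

\subsection{Notation}
System matrices are real. For $N$-tuples of symmetric $n\times n$ matrices,
$\succeq$ and $\succ$ hold componentwise, $\Id$ is the tuple of identities,
$\|H\|=\max_i\|H_i\|$, $\tr H=\sum_i\tr H_i$ and
$\langle M,H\rangle=\sum_i\tr(M_iH_i)$. The adjoint of a linear map $L$ for
this bilinear pairing is $L^*$. The map is \emph{positive} if $H\succeq0$
implies $LH\succeq0$, and then $\|L\|=\|L\Id\|$. It is \emph{strictly
positive} if $H\succeq0$, $H\ne0$ imply $LH\succ0$.

A \emph{word} is a finite or right-infinite sequence of letters from
$\{1,\dots,V\}$, and $|w|$ is its length. The words form a compact space when
distinct words with a longest common prefix of length $j$ are at distance
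$2^{-j}$. Constants $C<\infty$ and $\zeta\in(0,1)$ may increase from one
occurrence to the next. They never depend on words or horizons.

\section{PROBLEM STATEMENT}\label{sec:problem}
Consider the system and the cost
\begin{gather*}
\mathrm x_{t+1}=A_{\theta_t}\mathrm x_t+sB_{\theta_t}\mathrm u_t,\\
\mathbb E\Big(\sum_{t<T}\big(\mathrm x_t^\top Q_{\theta_t}\mathrm x_t+
\mathrm u_t^\top R_{\theta_t}\mathrm u_t\big)+
\mathrm x_T^\top Z_{\theta_T}\mathrm x_T\Big),
\end{gather*}
where $\mathrm x_t\in\mathbb R^n$, $\theta_t\in\{1,\dots,N\}$ is a Markov
chain, and $Q_i,R_i,Z_i\succ0$. The real scalar $s$ is auxiliary. The system of
interest has $s=1$, and $s=0$ switches the control off.

\subsection{Polytopic time-inhomogeneous model}
\begin{assumption}\label{as:pos}
At each time the TPM lies in the convex hull of $V\ge2$ distinct stochastic
matrices $P_v=[p^{(v)}_{ij}]$, whose entries are all at least $p_{\min}>0$.
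\end{assumption}

We keep the vertices and the matrices $B_i,R_i$ fixed. The parameter is
$\xi=(A,Q,Z,s)$, and ``almost every'' refers to Lebesgue measure.

\subsection{Riccati recursion and parsimonious sets}
For a vertex $v$ and a tuple $X\succeq0$, put
\begin{gather*}
Y_i=\sum\nolimits_jp^{(v)}_{ij}X_j,\qquad G_i=s^2B_iR_i^{-1}B_i^\top,\\
\Gamma_i=(I+G_iY_i)^{-1}A_i .
\end{gather*}
One step of the CDREs is
\begin{equation}\label{eq:ric}
\Ric_v(X)_i=Q_i+A_i^\top Y_i(I+G_iY_i)^{-1}A_i .
\end{equation}
By completion of squares, this is the least value of
\begin{equation}\label{eq:min}
Q_i+K_i^\top R_iK_i+(A_i+sB_iK_i)^\top Y_i(A_i+sB_iK_i)
\end{equation}
over $K_i$, and $\Gamma_i$ is the minimizing closed-loop matrix. The derivative
of $\Ric_v$ is the positive map
\begin{equation}\label{eq:der}
\big(D\Ric_v(X)H\big)_i=
\Gamma_i^\top\Big(\sum\nolimits_jp^{(v)}_{ij}H_j\Big)\Gamma_i .
\end{equation}

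For $w=w_1\cdots w_T$, let $\Ric_w=\Ric_{w_1}\circ\dots\circ\Ric_{w_T}$ and
$X_w=\Ric_w(Z)$. The \textbf{parsimonious set} of horizon $T$ consists of the
$\succeq$-maximal elements of $\{X_w:|w|=T\}$. Each $\Ric_v$ is monotone, so
pruning after every step, as in \cite{source}, produces exactly this set. We
denote its cardinality by $\ell(T)$ and ask whether $\sup_T\ell(T)<\infty$.

The cost delivered by the recursion is
\[
J_T(\mathrm x,i)=\max_{|w|=T}\mathrm x^\top(X_w)_i\,\mathrm x .
\]
It is the largest optimal cost over vertex sequences known to the controller.
We make no claim about interchanging this maximum with the minimum over
controls. For $B=0$ the cost is affine in each TPM, so $J_T$ is the exact worst
case over the polytope. A given feedback $\mathrm u_t=K_{\theta_t}\mathrm x_t$
is evaluated in this way, after replacing $A_i$ by $A_i+B_iK_i$ and $Q_i$ by
$Q_i+K_i^\top R_iK_i$.

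\section{MEAN SQUARE STABILIZABILITY AND MIXING}\label{sec:mixing}
Following \cite{source}, the system is \textbf{mean square stabilizable} if,
for some gains $K_i$, the $V$ maps on the right of \eqref{eq:der}, with
$A_i+sB_iK_i$ in place of $\Gamma_i$, have joint spectral radius less than one.
Equivalently, all their products of some fixed length have norm less than one.
Let $\mathcal D$ be the open set of stabilizable parameters with $Q,Z\succ0$
and all $A_i$ invertible. Invertibility excludes only a null set.

\begin{lemma}\label{lem:contract}
Locally uniformly in $\xi\in\mathcal D$ and in the vertices, which here may be
any stochastic matrices, the closure $\Omega(\xi)$ of $\{X_w:|w|<\infty\}$ is
bounded, and for all finite words $w,y,y'$
\begin{gather}
\|D\Ric_w(X)\|\le C\zeta^{|w|}\quad
(X\in\operatorname{conv}\Omega(\xi)),\label{eq:contract}\\
\|X_{wy}-X_{wy'}\|\le C\zeta^{|w|}.\label{eq:holder}
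\end{gather}
\end{lemma}
\begin{proof}
A stabilizing gain remains so for nearby data. Inserting it in \eqref{eq:min}
gives $\Ric_w(X)\preceq C(1+\|X\|)\Id$ for all $X\succeq0$. Thus $\Omega(\xi)$
is bounded, and there are $0<a<b$ with $Q,Z\succeq a\Id$ and
$a\Id\preceq\Ric_w(X)\preceq b\Id$ for all $w$ and all
$X\in\operatorname{conv}\Omega(\xi)$. At each point $X'$ of these orbits,
\eqref{eq:min} and \eqref{eq:der} give
\[
D\Ric_v(X')X'\preceq\Ric_v(X')-Q\preceq(1-a/b)\Ric_v(X').
\]
By the chain rule and positivity,
$aD\Ric_w(X)\Id\preceq D\Ric_w(X)X\preceq b(1-a/b)^{|w|}\Id$. This proves
\eqref{eq:contract}, and \eqref{eq:holder} follows by integration.
\end{proof}

Hence $X_w$ is defined for infinite $w$ as the limit over its prefixes. It is
jointly continuous in the word, the parameter and the vertices, and
$\Omega(\xi)$ is the set of all $X_w$.

Call a word $w$ \textbf{undominated} if no word $w'$ of the same length has
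$X_{w'}\succ X_w$. Every element of a parsimonious set comes from an
undominated word. Call a finite word \textbf{admissible} if it is a prefix of
an undominated word, possibly the whole of it.

\begin{lemma}\label{lem:words}
On $\mathcal D$, suffixes of undominated words are undominated, and blocks of
consecutive letters of admissible words are admissible. The pairs $(w,\xi)$
with $w$ undominated form a closed set. The parameters at which a given finite
word is admissible form a closed subset of $\mathcal D$.
\end{lemma}
\begin{proof}
The $\Gamma_i$ are invertible, so by \eqref{eq:der} $X'\succ X$ implies
$\Ric_v(X')\succ\Ric_v(X)$. This gives the first sentence. If
$X_{w'}\succ X_w$, the inequality persists for nearby parameters. If $w$ is
infinite, it also persists for words near $w$, each compared with the prefix of
$w'$ of its own length. Finite words are isolated. So the dominated pairs form
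an open set. The last claim follows by compactness of the space of words.
\end{proof}

\begin{definition}
A parameter $\xi\in\mathcal D$ is \textbf{mixing} if, for some $m$, the map
$D\Ric_w(X)$ is strictly positive whenever $|w|=m$ and $X\in\Omega(\xi)$. The
set of mixing parameters is $\mathcal M$. The union of the connected components
of $\mathcal M$ that meet $\{s=0\}$ is $\mathcal M_0$.
\end{definition}

By compactness, mixing is an open condition on the parameter and the vertices
jointly. To interpret it, let $\Gamma_i(t)$ be the closed-loop matrices along
$w$ and let $\mathrm x_{t+1}=\Gamma_{\theta_t}(t)\mathrm x_t$. Then
\[
\mathrm x_0^\top\big(D\Ric_w(X)H\big)_{\theta_0}\mathrm x_0=
\mathbb E\big(\mathrm x_m^\top H_{\theta_m}\mathrm x_m\big).
\]
Let $S_t$ be the span of the possible values of $\mathrm x_t$, given
$\mathrm x_0\ne0$ and $\theta_0$. All transitions have positive probability, so
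\begin{equation}\label{eq:span}
\dim S_1=1,\qquad S_{t+1}=\sum\nolimits_i\Gamma_i(t)S_t\quad(t\ge1),
\end{equation}
and strict positivity means that $S_m=\mathbb R^n$ for every such initial
condition. Thus a system is mixing when its jumps spread the state in all
directions.

\section{BOUNDED PARSIMONIOUS SETS}\label{sec:main}
Assumption~\ref{as:pos} is in force in this section.

\subsection{Comparison of two Riccati solutions}
Let $|w|=k<\infty$. Starting from $X^k=X$, put $X^{t-1}=\Ric_{w_t}(X^t)$, and
define $\tilde X^t$ from $\tilde X^k=\tilde X$ in the same way. Set
\[
L_t=\int_0^1D\Ric_{w_t}\big(\tau X^t+(1-\tau)\tilde X^t\big)\,d\tau
\]
and $\Pi=L_1\cdots L_k$, so that
$\Ric_w(X)-\Ric_w(\tilde X)=\Pi(X-\tilde X)$. Define
\[
f_w(X,\tilde X;\xi)=\frac{\tr\Pi(X-\tilde X)}{\tr\Pi\Id},
\]
and write $f_{w,y,y'}(\xi)$ for its value at $X=X_y$, $\tilde X=X_{y'}$. Unless
it is exponentially small, this one number decides the semidefinite comparison.

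\begin{lemma}\label{lem:compare}
On a neighbourhood of any $\xi_0\in\mathcal M$:
\begin{enumerate}
\item[(i)] $f_{w,y,y'}>C\zeta^{|w|}$ implies $X_{wy}\succ X_{wy'}$, and
$f_{w,y,y'}<-C\zeta^{|w|}$ implies $X_{wy}\prec X_{wy'}$;
\item[(ii)] $|f_{zw,y,y'}-f_{w,y,y'}|\le C\zeta^{|w|}$ for finite $z$;
\item[(iii)] $|f_{w,yz,y'z'}-f_{w,y,y'}|\le C\zeta^{j}$ if $|y|=|y'|=j$;
\item[(iv)] for finite $w,y,y'$, the functions $f_{w,y,y'}$ extend
holomorphically to one complex ball about $\xi_0$, on which they are bounded
by $C$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $X,\tilde X\in\Omega(\xi)$. A product $\Lambda$ of $m$ consecutive $L_t$ is
an integral of positive maps over $[0,1]^m$. The integrand is strictly positive
near $(1,\dots,1)$, so $\Lambda$ is strictly positive. By compactness there is a
uniform $\eta\in(0,1)$ with
\begin{equation}\label{eq:doeblin}
\eta(\tr H)\Id\preceq\Lambda H\preceq\eta^{-1}(\tr H)\Id\quad(H\succeq0).
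\end{equation}
Suppose that $aE\preceq H\preceq bE$ with $E\succ0$. Positive maps preserve
these inequalities. One of $H-aE$ and $bE-H$ has trace at least
$\frac12(b-a)\tr E$, and by \eqref{eq:doeblin} its image under $\Lambda$
dominates $\frac12\eta^2(b-a)\Lambda E$. So the interval $[a,b]$ can be
shortened by the factor $1-\eta^2/2$ every $m$ steps. Starting from $E=\Id$ and
$b=-a=\|H\|$, we obtain nested intervals with
\begin{equation}\label{eq:sandwich}
a_k\Pi\Id\preceq\Pi H\preceq b_k\Pi\Id,\qquad b_k-a_k\le C\zeta^k\|H\|.
\end{equation}
For $H=X_y-X_{y'}$, both $f_{w,y,y'}$ and $f_{zw,y,y'}$ lie in $[a_k,b_k]$.
Since $\Pi\Id\succ0$, this proves (i) and (ii).

For the rest we use a perturbation principle. Consider a sequence of self-maps
of a compact set $\mathcal K$, holomorphic and uniformly bounded on a fixed
complex neighbourhood of $\mathcal K$. Suppose that compositions of $j$
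consecutive maps have derivative at most $C\zeta^j$ on $\mathcal K$. Then, for
small $\delta$, complex errors of size $\delta$ in the initial point and in each
step move an orbit by $O(\delta)$, uniformly in time. Indeed, fix $j$ for which
the derivative is at most $1/4$ on $\mathcal K$. By Cauchy's estimates it is at
most $1/2$ on a fixed neighbourhood. An error $e$ then remains $O(e+\delta)$
during $j$ steps and ends at most at $e/2+O(\delta)$, so induction applies.

Apply this first to the maps $\Ric_v$ at $\xi_0$, on $\Omega(\xi_0)$, using
\eqref{eq:contract}. For complex $(X,\tilde X,\xi)$ within $\delta$ of
$\Omega(\xi_0)^2\times\{\xi_0\}$, both orbits, and hence all $L_t$, are within
$O(\delta)$ of their unperturbed values. Also
$X_y(\xi)-X_y(\xi_0)=O(\|\xi-\xi_0\|)$, uniformly in $y$.

Apply it next to $\phi_t(M)=L_t^*M/\tr(L_t^*M)$ on
$\mathcal K=\{M\succeq0:\tr M=1\}$. The denominators are bounded away from zero
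there, because the tuples $L_t\Id$ are uniformly positive definite. If $\Pi'$ is
a product of $j\ge m$ consecutive $L_t$ and $\phi$ is the corresponding
composition, \eqref{eq:sandwich} gives
\[
\langle\phi(M),H\rangle=a_j+
\frac{\langle M,W\rangle}{\langle M,\Pi'\Id\rangle},
\]
where $a_j$ and $W$ do not depend on $M$, and
$\|W\|\le C\zeta^j\|H\|\,\|\Pi'\Id\|$. On $\mathcal K$ the denominator is at
least $\eta^2\|\Pi'\Id\|$, by \eqref{eq:doeblin}. So $\|D\phi\|\le C\zeta^j$, and
the principle applies. Since
\[
f_w=\big\langle\phi_k\circ\dots\circ\phi_1\big(\Id/(nN)\big),
X-\tilde X\big\rangle,
\]
the functions $f_w$ are holomorphic and uniformly bounded on a fixed complex
neighbourhood of $\Omega(\xi_0)^2\times\{\xi_0\}$. This gives (iv). Cauchy's
estimates and \eqref{eq:holder} give (iii).
\end{proof}

By (ii), $f_{w,y,y'}$ is also defined when $w$ is infinite to the left, as the
limit over its suffixes. For $|y|=|y'|$, this limit is real analytic on
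$\mathcal M$ by (ii)--(iv) and Montel's theorem. The next lemma is the only
place where the connection to $s=0$ is needed.

\begin{lemma}\label{lem:nonzero}
Let $w$ be left-infinite, and let $y,y'$ have equal lengths and different first
letters $v,v'$. Then $f_{w,y,y'}$ does not vanish identically on any component
$\Xi$ of $\mathcal M_0$.
\end{lemma}
\begin{proof}
Take $(A,Q,Z,0)\in\Xi$. For $s=0$ we have $\Ric_v(X)=Q+\mathcal L_vX$, where
$\mathcal L_v$ is \eqref{eq:der} with $\Gamma_i=A_i$. Stability and the spaces
\eqref{eq:span} are preserved if $Q,Z\succ0$ are changed arbitrarily and each
$A_i$ is multiplied by its own factor in $(0,1]$. The resulting parameters form
a connected set, so they all lie in $\Xi$.

At these parameters $f_{w,y,y'}=\langle M,X_y-X_{y'}\rangle$, where
$M=\lim\Pi^*\Id/\tr\Pi^*\Id$. The tuple $M\succeq0$ has trace one. It does not
depend on $Q,Z$, or on a common factor of the $A_i$. From
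$(\mathcal L_v^*M')_j=\sum_ip^{(v)}_{ij}A_iM_i'A_i^\top$ we get
$\tr M_j\ge p_{\min}$ for all $j$.

Suppose that $f_{w,y,y'}\equiv0$ on $\Xi$. With $Z=Q$ and $\tau A$ in place of
$A$, we have $X_y=Q+\tau^2\mathcal L_vQ+O(\tau^4)$, and similarly for $y'$.
Hence $\langle M,(\mathcal L_v-\mathcal L_{v'})Q\rangle=0$ for all $Q\succ0$,
that is,
\[
\sum\nolimits_i\big(p^{(v)}_{ij}-p^{(v')}_{ij}\big)A_iM_iA_i^\top=0
\quad\text{for all }j .
\]
This holds for each of the rescaled tuples $A$ above, with its own $M$. Choose
$i,j$ with $p^{(v)}_{ij}\ne p^{(v')}_{ij}$, keep $A_i$ fixed, and let the other
state matrices tend to zero. The trace of the $i$-th term stays away from zero,
while the other terms vanish. This is a contradiction.
\end{proof}

\subsection{Counting forks}
\begin{definition}
A \textbf{fork of order} $k$ at $\xi$ is a triple $(w,y,y')$ with $|w|=k$,
$1\le|y|=|y'|\le k$ and $y_1\ne y_1'$, such that $wy$ and $wy'$ are both
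admissible if $|y|=k$, and both undominated if $|y|<k$. The number of these
forks is $F_k(\xi)$.
\end{definition}

By Lemma~\ref{lem:words}, a given triple is a fork on a closed set of
parameters. We now show that this set is exponentially small.

\begin{lemma}\label{lem:rare}
Every $\xi_0\in\mathcal M_0$ is the centre of an open ball
$U\subset\mathcal M_0$ with the following property. For some $\gamma>0$ and all
$k$, each triple is a fork of order $k$ on a subset of $U$ of measure at most
$Ce^{-\gamma k}$.
\end{lemma}
\begin{proof}
Let $U$ have a radius $r$ so small that Lemma~\ref{lem:compare} holds on $U$,
with (iv) valid on the complex ball of radius $10r$. At a fork,
\begin{equation}\label{eq:tie}
|f_{w,y,y'}(\xi)|\le C\zeta^k .
\end{equation}
For $|y|<k$ this is (i). For $|y|=k$, choose $z,z'$ with $wyz$ and $wy'z'$
undominated. Comparing these words with $wy'z$ and $wyz'$, respectively, gives
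$f_{w,yz,y'z}\ge-C\zeta^k$ and $f_{w,yz',y'z'}\le C\zeta^k$. Now (iii) gives
\eqref{eq:tie}.

There is $c>0$ such that $\sup_U|f_{w,y,y'}|>c$ for all finite triples with
$|y|=|y'|$, $y_1\ne y_1'$ and $|w|$ large. Otherwise compactness, (ii) and (iii)
would give a limiting triple, with $w$ left-infinite, whose function vanishes on
$U$. By analyticity it would vanish on the component of $\xi_0$, contrary to
Lemma~\ref{lem:nonzero}.

It remains to use a standard sublevel estimate (compare \cite{nsv}), whose proof
we recall. Let $f=f_{w,y,y'}$ and choose $\xi_*\in U$ with $|f(\xi_*)|>c$. For a
real unit vector $e$, the function $g(\tau)=f(\xi_*+\tau e)$ is bounded by $C$
for complex $|\tau|<9r$. Jensen's formula bounds the number of its zeros
$\tau_j$ in $|\tau|<4r$ by a uniform $d\ge1$. Dividing by their Blaschke product
and applying Harnack's inequality gives $|g(\tau)|\ge c'\prod_j|\tau-\tau_j|$
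for $|\tau|\le2r$, with a uniform $c'>0$. So
$\{\tau\in[-2r,2r]:|g(\tau)|\le\delta\}$ has length $O(\delta^{1/d})$.
Integration in polar coordinates about $\xi_*$ shows that
$\{\xi\in U:|f(\xi)|\le\delta\}$ has measure $O(\delta^{1/d})$. Take
$\delta=C\zeta^k$, and increase the constant to cover small $k$.
\end{proof}

A sum over all triples would contain about $V^{3k}$ terms, which is too many.
To replace $V$ by the actual growth rate, let $\nu_\xi(k)\ge1$ be the number of
admissible words of length $k$. It is submultiplicative by
Lemma~\ref{lem:words}, so the \textbf{entropy}
\[
h(\xi)=\lim_k\tfrac1k\log\nu_\xi(k)\in[0,\log V]
\]
exists. The next lemma shows that, if the entropy is positive, forks are as
numerous as all triples of admissible words, on the exponential scale.

\begin{lemma}\label{lem:many}
If $F_k(\xi)=O(e^{\beta k})$ with $\beta\ge0$, then $3h(\xi)\le\beta$.
\end{lemma}
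\begin{proof}
Omit $\xi$ and assume $h>0$. By the Cauchy--Schwarz inequality, at least
$\nu(2k)^2/\nu(k)$ ordered pairs of admissible words of length $2k$ share their
first $k$ letters. Fix $\varepsilon\in(0,1)$ and put
$q=\lceil\varepsilon k\rceil$. At most $\nu(k+q)\nu(k-q)^2$ pairs share their
first $k+q$ letters. Each remaining pair has a longest common prefix of length
$k+j$, with $0\le j<q$. Deleting its first $2j$ letters leaves a fork of order
$k-j$. Therefore
\[
\frac{\nu(2k)^2}{\nu(k)}\le\nu(k+q)\nu(k-q)^2+\sum_{j<q}V^{2j}F_{k-j}.
\]
The left side is $e^{3hk+o(k)}$. The first term on the right is
$e^{(3-\varepsilon)hk+o(k)}$, which is negligible. So
$3h\le\beta+2\varepsilon\log V$, and we let $\varepsilon\to0$.
\end{proof}

\subsection{Main results}
\begin{theorem}\label{th:main}
Under Assumption~\ref{as:pos}, there is an open set
$\mathcal G\subseteq\mathcal M_0$ such that $\mathcal M_0\setminus\mathcal G$ is
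null, both in the parameter space and within the slice $s=1$. For each
$\xi\in\mathcal G$ there is an integer $k$, valid on a neighbourhood of $\xi$,
with these properties.
\begin{enumerate}
\item $\ell(T)\le V^k$ for every horizon $T$.
\item There are at most $V^k$ undominated infinite words $w^{(l)}$, and each is
eventually periodic.
\item For all large $T$, every undominated word of length $T$ agrees with some
$w^{(l)}$ in its first $T-k$ letters. Moreover,
\[
\Big|J_T(\mathrm x,i)-\max_l\mathrm x^\top(X_{w^{(l)}})_i\,\mathrm x\Big|
\le C\zeta^T\|\mathrm x\|^2 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\mathcal G$ consist of the $\xi\in\mathcal M_0$ with $F_k(\xi)=0$ for some
$k$. For a fixed $k$ this condition excludes finitely many closed sets. So
$\mathcal G$ is open, and the same $k$ serves nearby.

\emph{Full measure.} Fix $U$ and $\gamma$ as in Lemma~\ref{lem:rare}. Let
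$\xi_1\in U$ and $h_1=h(\xi_1)$, and choose $j$ with
$\nu_{\xi_1}(j)\le e^{j(h_1+\gamma/12)}$. By Lemma~\ref{lem:words}, $\xi_1$ has
a neighbourhood $U_1\subseteq U$ on which every admissible word of length $j$ is
also admissible at $\xi_1$. Cutting words into blocks of length $j$ shows that
at most $C_1e^{k(h_1+\gamma/12)}$ words of length at most $k$ are admissible
somewhere in $U_1$. The three words of a fork are admissible, so
Lemma~\ref{lem:rare} gives
\[
\int_{U_1}F_k(\xi)\,d\xi\le CC_1^3\,e^{k(3h_1-3\gamma/4)} .
\]
Thus $\sum_kF_ke^{-k(3h_1-\gamma/2)}$ is integrable on $U_1$, and
\begin{equation}\label{eq:drop}
F_k(\xi)=o\big(e^{k(3h_1-\gamma/2)}\big)\quad\text{for a.e. }\xi\in U_1 .
\end{equation}
If $h_1\le\gamma/6$, the integers $F_k(\xi)$ in \eqref{eq:drop} are eventually
zero, so almost every $\xi\in U_1$ lies in $\mathcal G$. If $h_1>\gamma/6$,
Lemma~\ref{lem:many} gives $h(\xi)\le h_1-\gamma/6$ for almost every
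$\xi\in U_1$. Note that $\gamma$ does not depend on $\xi_1$.

The set $U\setminus\mathcal G$ is covered by
\begin{align*}
E_0&=\{\xi\in U\setminus\mathcal G:h(\xi)\le\gamma/6\},\\
E_q&=\{\xi\in U:q\gamma/6<h(\xi)\le(q+1)\gamma/6\},\quad q\ge1 .
\end{align*}
We have just shown that, for every $q\ge0$, each point of $E_q$ has a
neighbourhood that meets $E_q$ in a null set. Countably many such neighbourhoods
cover $E_q$, so $E_q$ is null. Countably many balls $U$ cover $\mathcal M_0$, so
$\mathcal M_0\setminus\mathcal G$ is null.

\emph{The slice $s=1$.} For $\tau>0$, the change
$(A,Q,Z,s)\mapsto(A,\tau^2Q,\tau^2Z,s/\tau)$ multiplies every $X_w$ by $\tau^2$
and leaves the closed-loop matrices unchanged. It preserves $\mathcal M$ and the
forks. By continuity in $\tau$ it also preserves $\mathcal M_0$. In the
coordinates $(A,s^2Q,s^2Z,s)$, the part of $\mathcal M_0\setminus\mathcal G$
with $s>0$ is therefore the product of its slice with $(0,\infty)$. Hence the
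slice is null.

\emph{Properties 1 and 2.} Let $F_k(\xi)=0$. Suppose that two distinct
undominated words of equal length share their first $k$ letters. Take their
suffixes starting $k$ letters before the first disagreement. These are
undominated and, after truncation to $2k$ letters if necessary, they form a fork
of order $k$. This is impossible. So there are at most $V^k$ undominated words
of each finite or infinite length. The infinite ones form a finite set that is
invariant under deletion of the first letter, so each is eventually periodic.

\emph{Property 3.} If a word of length $k$ begins undominated words of
arbitrarily large length, then it begins some $w^{(l)}$, by compactness and
Lemma~\ref{lem:words}. So for large $T$ every undominated word of length $T$
shares its first $k$ letters with some $w^{(l)}$. A disagreement among the first
$T-k$ letters would again give a fork. Finally, by \eqref{eq:holder}, $J_T$ is
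within $C\zeta^T\|\mathrm x\|^2$ of the maximum over all infinite words. For
$\mathrm x\ne0$, a word attaining that maximum is undominated.
\end{proof}

If $w^{(l)}=yzzz\cdots$, then $X_{w^{(l)}}=\Ric_y(\hat X)$ with
$\hat X=\Ric_z(\hat X)$. On $\mathcal G$, the limiting cost is thus given
exactly by finitely many \emph{periodic} coupled algebraic Riccati equations
and finitely many further steps of the CDREs.

It remains to identify systems in $\mathcal M_0$.

\begin{theorem}\label{th:classes}
Let Assumption~\ref{as:pos} hold and let $s=1$. Almost every stabilizable
$(A,Q,Z)$ with $Q,Z\succ0$ lies in $\mathcal M_0$, and hence almost every such
system satisfies the conclusions of Theorem~\ref{th:main}, in each of these
cases:
\begin{enumerate}
\item[(a)] $n=1$;
\item[(b)] $B_i=0$ for at least two modes, which includes the evaluation of a
given feedback;
\item[(c)] three modes have the same matrix $B_iR_i^{-1}B_i^\top$ and, within
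each vertex, the same row.
\end{enumerate}
For arbitrary $n$ and $B$ there is the following local statement.
\begin{enumerate}
\item[(d)] Let $N\ge3$ and let $P$ be a TPM with positive entries. For almost
every $(A,Q,Z)$ with $Q,Z\succ0$ that is stabilizable under the constant TPM
$P$, there is $\varepsilon>0$ such that its $\varepsilon$-neighbourhood lies in
$\mathcal M_0$ whenever all $V$ vertices are within $\varepsilon$ of $P$.
\end{enumerate}
\end{theorem}
\begin{proof}
Every point of $\mathcal D$ is joined to $\{s=0\}$ within $\mathcal D$. First
multiply $A$ and a stabilizing gain by a common decreasing factor until all
$\|A_i\|<1$. Then move $s$ to zero, using the zero gain. For (a)--(c) it thus
suffices to derive mixing from a condition on $A$ alone that holds almost
everywhere and is invariant under a common factor. In case (a) no condition is
needed, by \eqref{eq:span}.

For almost every pair $(W_1,W_2)$ of $n\times n$ matrices, the products of
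length $2n-1$ span all $n\times n$ matrices. Indeed, failure is an algebraic
condition, so one example suffices. Let $W_1$ be diagonal with distinct entries
and let $W_2$ be the all-ones matrix. By Vandermonde's determinant, the products
$W_1^aW_2^{2n-1-a-b}W_1^b$, $0\le a,b<n$, span.

In case (b), say $\Gamma_1(t)=A_1$ and $\Gamma_2(t)=A_2$. If this pair has the
spanning property, \eqref{eq:span} gives $S_{2n}=\mathbb R^n$.

In case (c), say $\Gamma_i(t)=\Theta_tA_i$ for $i=1,2,3$, with a common
invertible $\Theta_t$. If $\dim S_{t+1}=\dim S_t$, then $S_t$ is invariant under
$A_1^{-1}A_2$ and $A_1^{-1}A_3$. If this pair has the spanning property, then
$S_t=\mathbb R^n$. Hence $S_n=\mathbb R^n$.

For (d), first let all vertices equal $P$. The definitions of $\mathcal D$ and
$\mathcal M$ still make sense, and all infinite words give one fixed point
$\hat X(\xi)$. It is smooth in $\xi$ by \eqref{eq:contract} and the implicit
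function theorem. Let $\hat\Gamma(\xi)$ be its tuple of closed-loop matrices.
The map $\xi\mapsto\hat\Gamma$ is a submersion, even for fixed $s$: we can vary
$A$ freely and adjust $Q$ in \eqref{eq:ric} so that $\hat X$ stays fixed.

Let $\mathcal B$ be the set of tuples $\Gamma$ of invertible matrices for which
there are subspaces $S,S',S''$ of some dimension $0<d<n$ with $\Gamma_iS=S'$ and
$\Gamma_iS'=S''$ for all $i$. This set is semialgebraic and relatively closed.
The relations $\Gamma_iS=S'$ impose $Nd(n-d)$ linear conditions, while $(S,S')$
has $2d(n-d)$ parameters. So $\mathcal B$ has codimension at least $(N-2)(n-1)$,
and it is empty if $n=1$. In the remaining case $N=3$, $n=2$, there are three
conditions and one parameter if $S=S'$, and six conditions and three parameters
otherwise. The codimension is therefore always at least two.

If $\hat\Gamma\notin\mathcal B$, the dimension in \eqref{eq:span}, computed at
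$\hat X$, cannot stall twice in a row below $n$. So the derivative of $2n$ steps
is strictly positive at $\hat X$, and hence near $\hat X$. For long $w$ and
$X\in\Omega(\xi)$, the $2n$ outermost factors of $D\Ric_w(X)$ are evaluated near
$\hat X$. The other factors send nonzero positive semidefinite tuples to nonzero
ones. Thus $\xi$ is mixing.

The preimage of $\mathcal B$ is closed in $\mathcal D$ and is a finite union of
submanifolds of codimension at least two. It is null in each slice of constant
$s$, and it disconnects no component of $\mathcal D$. So almost every parameter
with $s=1$ is joined to $\{s=0\}$ by a compact path in $\mathcal M$. Mixing is
open jointly in the parameter and the vertices. Hence a neighbourhood of this
path remains in $\mathcal M$ for all vertices close enough to $P$.
\end{proof}

\section{ILLUSTRATIVE EXAMPLES}\label{sec:examples}
\subsection{Fast convergence does not limit the size}
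Let $n=1$, $N=2$, $B=0$, $A_1=A_2=a\in(0,1)$, $Q=Z=(2,1)$, and
\[
P_1=\tfrac14\begin{bmatrix}3&1\\1&3\end{bmatrix},\qquad
P_2=\tfrac14\begin{bmatrix}1&3\\3&1\end{bmatrix}.
\]
The system lies in $\mathcal M_0$, and its joint spectral radius is $a^2$. The
sum of the two components of $X_w$ depends only on $|w|$. Their difference
evolves by $d\mapsto1\pm a^2d/2$, so it takes the $2^T$ distinct values
$1+\sum_{t=1}^T\pm(a^2/2)^t$. No two solutions are comparable, and
$\ell(T)=2^T$, however small $a$ is. The exceptional set in
Theorem~\ref{th:main} can therefore be nonempty.

For each fixed $T$, the equality $\ell(T)=2^T$ persists for nearby parameters,
among which there are points of $\mathcal G$. So even on $\mathcal G$, no bound
on $\sup_T\ell(T)$ follows from $n$, $N$, $V$ and an upper bound on the joint
spectral radius.

\subsection{Positivity cannot simply be omitted}
Let $N=2$, let $P_1$ be the identity, and let $P_2$ exchange the modes. Take any
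$n$ and $B$, invertible $A_i$ with $\|A_i\|<1/2$, and
\[
4I\prec Q_1,Z_1\prec5I,\qquad0\prec Q_2,Z_2\prec I .
\]
By induction $X_w\preceq7\Id$, and so $(X_w)_2\prec3I$ and $(X_w)_1\succ4I$.
The map $Y\mapsto Q_i+A_i^\top(Y^{-1}+G_i)^{-1}A_i$ preserves and reflects the
order of positive definite matrices. Hence $X_{1y}$ exceeds $X_{2y'}$ in the
first component and falls below it in the second. A common prefix preserves
incomparability, because the vertices are permutations. Thus $\ell(T)=2^T$ for
all $T$ on an open set of systems.

\subsection{Constant vertices do not suffice}
Let $n=1$, $N=3$, $B=0$, $A_i^2=1/2$, $Q=(1,1,2)$, and
\[
P_1=\begin{bmatrix}0&1&0\\0&1&0\\0&1&0\end{bmatrix},\qquad
P_2=\begin{bmatrix}1&0&0\\0&0&1\\1&0&0\end{bmatrix}.
\]
Solving the linear fixed-point equations gives
\begin{align*}
X_{111\cdots}&=(2,2,3)\prec
\big(\tfrac73,\tfrac73,\tfrac{10}3\big)=X_{1212\cdots},\\
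X_{222\cdots}&=\big(2,\tfrac52,3\big)\prec
\big(\tfrac{13}6,\tfrac83,\tfrac{19}6\big)=X_{2121\cdots}.
\end{align*}
By Lemma~\ref{lem:contract}, these strict inequalities persist for nearby
parameters and nearby vertices with positive entries. By
Lemma~\ref{lem:words}, no undominated infinite word of such a system is
eventually constant, so every period in Theorem~\ref{th:main} exceeds one. The
algebraic Riccati equations of the individual vertices then strictly
underestimate $\lim_TJ_T$. In particular, the identification of the two in
\cite[Theorem~2]{source} does not hold in general.

\section{CONCLUSIONS}\label{sec:end}
For positive TPMs, exact pruning of the CDREs leaves a bounded number of
solutions on an open subset of full measure of $\mathcal M_0$. On that subset,
the limiting cost comes from finitely many periodic Riccati equations.
Theorem~\ref{th:classes} makes this a statement about almost every
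stabilizable system in three structural cases, and a local statement for small
polytopes.

We have not proved that $\mathcal M_0$ has full measure in $\mathcal D$ for
every $n$, every $B$ and every positive polytope. The bound $V^k$ is not
explicit either, and the first example shows that it cannot be uniform.
Estimating how it grows near the exceptional set is a natural next question.

\end{document}
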